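\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\overline x}
\allowdisplaybreaks

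\begin{document}

\title{Local Convergence of the Douglas--Rachford Method\\ for Transversal Sets in Any O-minimal Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We prove that the Douglas--Rachford method converges locally for two closed sets that meet transversally and are definable in an arbitrary o-minimal structure. Neither set has to be superregular. For alternating projections, cyclic projections and relaxed averaged alternating reflections on closed definable sets, we prove local convergence at every common point, even without transversality. The structure need not be polynomially bounded, so the sets may involve exponentials, logarithms and variable powers. In this generality the iterates can converge more slowly than any power of $1/n$, but the distance from the $n$th iterate to each set is $o(n^{-1/2})$.
\end{abstract}

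{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 65K10, 90C26; Secondary 03C64, 49J52, 49M27.}

\section{Introduction}

Our standing convention is that
\begin{equation}
\boxed{\begin{array}{c}
X\text{ is a Euclidean space, and ``definable'' refers to a fixed}\\
\text{but arbitrary o-minimal structure on the real field.}
\end{array}}
\end{equation}
Semialgebraic sets are definable in every such structure. Sets described by finitely many formulas in polynomials, $\exp$ and $\log$ are definable in a suitable one \cite{Wil}.

For a closed set $A\subseteq X$, let $d_A$ be its distance function, $P_A$ its set-valued projector, and $R_A:=2P_A-\Id$ its reflector. The \emph{Douglas--Rachford method (DR)} seeks a common point of two closed sets $A$ and $B$ by iterating
\begin{equation}\label{e:DR}
x_{n+1}\in Tx_n,\qquad T:=\tfrac12(\Id+R_BR_A).
\end{equation}
Extending a theorem of Hesse and Luke \cite{HL}, Phan \cite[Theorem~4.3]{Phan} showed that DR converges linearly near $w\in A\cap B$ under two hypotheses. The pair $\{A,B\}$ must be \emph{strongly regular} (that is, transversal) at $w$, and both sets must be \emph{superregular} at $w$.

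Superregularity \cite{LLM} is a form of approximate convexity. It fails at inward corners and at points where smooth branches of a set cross. For alternating projections, Drusvyatskiy, Ioffe and Lewis \cite{DIL} showed that it is unnecessary. Their argument follows the decrease of the step lengths, and DR has no such monotonicity on nonconvex sets.

We show that definability can replace superregularity, at the price of the linear rate. We treat DR together with the operators
\begin{equation}\label{e:Phi}
\Phi:=(1-\alpha)\Id+\alpha P^{\lambda_m}_{A_m}\cdots P^{\lambda_1}_{A_1},
\qquad P_A^\lambda:=(1-\lambda)\Id+\lambda P_A,
\end{equation}
where $\alpha\in(0,1]$ and $\lambda_i\in(0,2]$. For closed definable sets with a common point $w$, we prove the following.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $\{A,B\}$ is strongly regular at $w$, then every DR sequence that starts near $w$ converges to a point of $A\cap B$ (Theorem~\ref{t:DR}).
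\item\label{R2} If $\{A,B\}$ is only affine-hull regular at $w$, then every such sequence converges to a point $\ox$ with $P_A\ox=P_B\ox\in A\cap B$ (Theorem~\ref{t:DR}).
\item\label{R3} If all $\lambda_i<2$, or if $\alpha<1$ and at most one $\lambda_i$ equals $2$, then every sequence generated by $\Phi$ that starts near $w$ converges to a point of $\bigcap_iA_i$. No regularity of the sets or of their intersection is assumed (Theorem~\ref{t:main}).
\end{enumerate}

We add some comments on these statements and on earlier work.
\begin{enumerate}
\item \ref{R3} includes alternating and cyclic projections. It also includes relaxed averaged alternating reflections \cite{Luke}, which is the case $(\lambda_1,\lambda_2,\alpha)=(2,2\beta,\frac12)$ with $0<\beta<1$. For two superregular sets with a regular intersection, the operators \eqref{e:Phi} were studied in \cite{DP}.

\item Bauschke and Noll \cite{BN} proved local convergence of DR for finite unions of convex sets. Li and Pong \cite{LP} treated a damped variant for semialgebraic sets, one of which is convex.

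\item For alternating projections on two semialgebraic sets, one of them bounded, \cite[Theorem~7.3]{DIL} shows locally that all cluster points are feasible. Noll and Rondepierre \cite{NR} obtain convergence of the whole sequence for subanalytic sets under an additional H\"older regularity condition. Averaged projections and a proximal form of alternating projections have a sufficient decrease property, and are covered by the Kurdyka--\L ojasiewicz inequality \cite{ABRS,Kur}.

\item Subgradient sequences, which also lack a monotone quantity, have recently been analysed stratum by stratum in semialgebraic \cite{CS} and polynomially bounded \cite{LS} settings. The latter work rests on Lipschitz stratifications. These exist in polynomially bounded structures, but need not exist once the exponential is definable \cite{NV}. We use neither Lipschitz stratifications nor \L ojasiewicz exponents.

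\item In \ref{R1} and \ref{R3}, the largest distance from $x_n$ to the sets is $o(n^{-1/2})$. The distance to the limit, however, can be at least a constant times $1/\log n$ (Example~\ref{ex:slow}).
\end{enumerate}

The proof starts from a differential identity, obtained by deforming one step of the method along a definable path. Orbits of arbitrary length do not form a definable set, so o-minimality cannot be applied to them directly. Our main tool, Theorem~\ref{t:sum}, places the sums of arbitrarily many steps in one definable set on which the identity still holds.

Section~\ref{s:pre} collects preliminaries, and Section~\ref{s:sum} proves the summation theorem. The convergence results are in Section~\ref{s:main}. Section~\ref{s:rem} discusses their limits.

\medskip
\noindent{\bf Notation:} $\ball_r(x)$ is the closed ball of radius $r$ about $x$, and $\fr S:=\overline S\setminus S$. We set $d_\varnothing:=+\infty$ and $\dim\varnothing:=-1$. The letter $\Pi$ denotes a Euclidean space of parameters, and $Y_p:=\{x\mid(p,x)\in Y\}$ is the fiber of $Y$ over $p\in\Pi$. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the definable sets under discussion but not on points, parameters or numbers of steps.

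\section{Preliminary results}\label{s:pre}

\subsection{Regularity of systems of sets}

If $a\in P_Ax$, the nonnegative multiples of $x-a$ are \emph{proximal normals} to $A$ at $a$. The cone $N_A(w)$ consists of the limits of proximal normals at points tending to $w$.

\begin{definition}
A finite system $\{A_i\}_{i\in I}$ of closed sets is \emph{strongly regular} at a common point $w$ if $r_i\in N_{A_i}(w)$ and $\sum_{i\in I}r_i=0$ force all $r_i=0$. A pair $\{A,B\}$ is \emph{affine-hull regular} at $w$ if $N_A(w)\cap(-N_B(w))\cap(L-w)=\{0\}$, where $L:=\aff(A\cup B)$.
\end{definition}

A system consisting of one set is always strongly regular. By normalizing and passing to a limit, strong regularity gives
\begin{equation}\label{e:sr}
\sum_{i\in I}\|r_i\|\lesssim\Big\|\sum_{i\in I}r_i\Big\|
\end{equation}
for all proximal normals $r_i$ to $A_i$ at points near $w$.

\subsection{Definable sets}

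An o-minimal structure is a collection of subsets of the spaces $\RR^k$, called definable, that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and in which every definable subset of $\RR$ is a finite union of points and intervals. A map is definable if its graph is.

\begin{fact}[\cite{vdD,vdDM}]\label{f:omin}\leavevmode
\begin{enumerate}
\item The domain of a definable map has a finite decomposition into $C^1$ cells on which the map is $C^1$. A definable function of one variable is piecewise monotone. In a definable family, the pieces can be chosen definably and their number is bounded.
\item {\rm(Definable choice)} A definable surjection has a definable section.
\item If $S$ is definable and nonempty, then $\dim\fr S<\dim S$.
\end{enumerate}
\end{fact}

Every o-minimal structure is contained in one that defines the exponential \cite{Spe}. We therefore assume that $\log$ is definable.

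\begin{lemma}\label{l:thin}
Let $s\ge1$ and let $r:\Pi\times\RR^s\to[0,+\infty]$ be definable. Suppose there is $\ve\in(0,1]$ such that, for all $p$ and $R>0$, every open ball of radius $R$ contains a point $t$ with $r(p,t)\ge\ve R$. Then there is a definable set $Y$, with nonempty closed fibers of dimension less than $s$, such that $d_{Y_p}(t)\lesssim r(p,t)$.
\end{lemma}
\begin{proof}
For any definable family of subsets $S$ of the unit ball, there is $\delta>0$ such that each $S$ contains or misses an open subball of radius $\delta$. Otherwise, choose a counterexample $S_\delta$ definably for each $\delta\in(0,1)$. The set of $(\delta,t)$ with $t$ in the boundary of $S_\delta$ has dimension at most $s$. Its frontier contains $\{0\}\times\ball_1(0)$, contrary to Fact~\ref{f:omin}(iii).

Apply this to the sets $\{r(p,\cdot)<a\}$, intersected with arbitrary balls and rescaled. For $a=\ve\delta R$, such a set contains no ball of radius $\delta R$. Hence every open ball of radius $R$ has a subball of radius $\delta R$ on which $r\ge\kappa R$, where $\kappa:=\ve\delta$. At the center of that subball, the function
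\[
\tilde r(p,t):=\inf_{t'}\big(r(p,t')+\|t-t'\|\big)\le r(p,t)
\]
is at least $\kappa R$.

If $r(p,\cdot)\equiv+\infty$, put $Y_p:=\{0\}$. For the other $p$, the function $\tilde r$ is finite and $1$-Lipschitz in $t$. Choose a cell decomposition such that, on each cell with open fibers, $\tilde r$ is $C^1$ and $\nabla_t\tilde r$ stays within $\kappa/4$ of a constant vector. Let $Y_p$ consist of $0$ and the fibers of the remaining cells. If $\|h\|<R:=d_{Y_p}(t)$, then
\[
\tilde r(p,t+h)\le\tilde r(p,t+h)+\tilde r(p,t-h)\le2\tilde r(p,t)+\kappa R/2 .
\]
The left side is at least $\kappa R$ for some $h$. Thus $\tilde r(p,t)\ge\kappa R/4$.
\end{proof}

\begin{definition}[sheets]
A definable set $\Lambda\subseteq\Pi\times X$ is an \emph{$s$-sheet} if, in suitable orthonormal coordinates on $X$,
\[
\Lambda_p=\{(t,g(p,t))\mid t\in G_p\}.
\]
Here $G$ is an open subset of $Q\times\RR^s$ for a $C^1$ cell $Q\subseteq\Pi$, and $g$ is $C^1$ with $\|\partial_tg\|\le\frac14$.
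\end{definition}

\begin{lemma}\label{l:sheets}
A definable set $Y\subseteq\Pi\times X$ with fibers of dimension at most $s$ is the union of finitely many $s$-sheets and a definable set with fibers of dimension less than $s$.
\end{lemma}
\begin{proof}
Set aside the points near which $Y_p$ is not an $s$-dimensional $C^1$ manifold. Split the rest into finitely many parts, on each of which the tangent spaces of $Y_p$ have slope at most $\frac14$ over a fixed $s$-plane. Decompose each part into $C^1$ cells, with $p$ first and the coordinates of that plane next. The cells with $s$-dimensional fibers are sheets.
\end{proof}

If an open ball of radius $R$ about $t$ lies in $G_p$, then $g(p,\cdot)$ is $\frac14$-Lipschitz on it. Above each boundary point of the ball there is therefore a point of $\overline{\Lambda_p}$ within $2R$ of $q:=(t,g(p,t))$. In particular,
\begin{equation}\label{e:inner}
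G_p\text{ contains the open ball of radius }\tfrac12d_{\fr\Lambda_p}(q)\text{ about }t.
\end{equation}

\subsection{Families of paths}

A \emph{family of paths} in a definable set $Z$ is a definable map $(j,\tau)\mapsto\gamma_j(\tau)\in Z$ on a definable set $\Omega\subseteq\RR^k\times(0,1)$. We do not require continuity. A dot denotes the derivative in $\tau$. For each $j$ it exists at all but finitely many $\tau\in\Omega_j$, and we ignore finite sets of values of $\tau$.

For definable functions $\varphi$ and $\psi\ge0$ on $\Omega$, we write
\begin{equation}\label{e:O}
\varphi=\cO(\psi)\quad\text{if}\quad
\lim_{M\to\infty}\ \sup_j\ \operatorname{meas}\{\tau\in\Omega_j\mid\|\varphi_j(\tau)\|>M\psi_j(\tau)\}=0 .
\end{equation}
Finitely many such estimates can be added, and both sides of one can be multiplied by any nonnegative definable function. An estimate can be checked separately on finitely many definable parts of $\Omega$.

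Many of our sets are defined by the existence of auxiliary data. By definable choice, every family of paths in such a set lifts to a family that carries these data. We use this without further comment.

\begin{lemma}\label{l:BV}
If $\psi>0$ and $\|\varphi\|\lesssim\psi$ on $\Omega$, then $\dot\varphi=(\dot\psi/\psi)\varphi+\cO(\psi)$.
\end{lemma}
\begin{proof}
The coordinates of $\sigma:=\varphi/\psi$ are bounded and have boundedly many monotone pieces, uniformly in $j$. So $\int_{\Omega_j}\|\dot\sigma\|\,d\tau$ is bounded, and $\dot\sigma=\cO(1)$ by Markov's inequality. Now differentiate $\varphi=\psi\sigma$.
\end{proof}

Finally, let $\Lambda$ be a sheet. Along a path $(p,q)$ in $\Lambda$, the vector $\dot q$ differs from $(0,\partial_pg\,\dot p)$ by a tangent vector to $\Lambda_p$. Hence there is a definable map $\beta$ with values in $\Pi$ such that
\begin{equation}\label{e:normal}
\scal{\dot q}{\nu}=\scal{\beta(p,q,\nu)}{\dot p}
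\quad\text{whenever $\nu$ is normal to $\Lambda_p$ at $q$.}
\end{equation}

\section{Summation of chains}\label{s:sum}

The goal of this section is Theorem~\ref{t:sum}. For two points $x,y$ that move along a path, put
\begin{equation}
\omega(x,y):=\big\langle\tfrac12(\dot x+\dot y),\,y-x\big\rangle .
\end{equation}

\begin{definition}[balanced sets]
A \emph{move} from $x$ to $y$ is a tuple $(p,x,y,\xi,c)$ with $x,y\in X$, a \emph{parameter} $p\in\Pi$, a \emph{correction} $\xi\in\Pi$ and a \emph{cost} $c>0$. A definable set $\cM$ of moves is \emph{balanced} if $\|y-x\|^2\lesssim c$ on $\cM$ and
\begin{equation}\label{e:bal}
\omega(x,y)+\scal{\xi}{\dot p}=\cO(c)
\end{equation}
along every family of paths in $\cM$.

A \emph{chain} is a finite sequence of moves $(p,x_n,x_{n+1},\xi_n,c_n)$, $0\le n<N$, with the same parameter. Its \emph{vertices} are the $x_n$, its \emph{cost} is $\sum c_n$, and its \emph{sum} is the move $(p,x_0,x_N,\sum\xi_n,\sum c_n)$.
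\end{definition}

We also use these notions with $X\times\RR$ in place of $X$.

\begin{lemma}\label{l:ops}
Definable subsets and finite unions of balanced sets are balanced. If $\cM$ is balanced and $C,N$ are fixed, then so are the sets of
\begin{enumerate}
\item reversed moves $(p,y,x,-\xi,c)$, where $(p,x,y,\xi,c)\in\cM$;
\item moves $(p,x,y,\xi,c')$, where $(p,x,y,\xi,c)\in\cM$ for some $c\le Cc'$;
\item sums of chains of at most $N$ moves of $\cM$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only (iii) needs proof, and it suffices to take $N=2$. With $h:=x_1-x_0$ and $k:=x_2-x_1$, expansion gives
\[
\omega(x_0,x_1)+\omega(x_1,x_2)-\omega(x_0,x_2)=\tfrac12\big(\scal{\dot h}{k}-\scal{\dot k}{h}\big).
\]
Apply Lemma~\ref{l:BV} to $h$ and $k$ where $\psi:=\|h\|+\|k\|$ is positive. The terms containing $\dot\psi$ cancel. So the right side is $\cO(\psi^2)$, and $\psi^2\lesssim c_0+c_1$.
\end{proof}

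\begin{remark}[displacing a chain]\label{r:disp}
Suppose each vertex $x_n$ of a chain is joined to a point $x_n'$ by a move from a fixed balanced set. We call these moves \emph{links}. Each link is to have the parameter and the cost of a move of the chain adjacent to $x_n$.

The sums along $x_n'\to x_n\to x_{n+1}\to x_{n+1}'$ form a \emph{displaced chain} of comparable cost. If the original moves lie in a fixed balanced set, so do the new ones. Adding the first link and the reversed last link to the displaced chain recovers the original sum, except for a bounded factor in the cost. By Lemma~\ref{l:ops}, if the sums of the displaced chains lie in a balanced set, then so do the original sums.
\end{remark}

The next lemma sums arbitrarily many moves that take place at one scale.

\begin{lemma}\label{l:ball}
Let $\cM$ be balanced and $C>0$. Consider the chains in $\cM$ for which there is $r>0$ such that all vertices lie in $\ball_r(x_0)$ and $r\|x_{n+1}-x_n\|\le Cc_n$ for all $n$. Their sums lie in a balanced set.
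\end{lemma}
\begin{proof}
Let $K(p,o,r)$ be the convex cone generated by the vectors
\[
V_o(x,y,\xi,c):=\big(y-x,\ \tfrac12\|y-o\|^2-\tfrac12\|x-o\|^2,\ \xi,\ c\big),
\]
where $(p,x,y,\xi,c)\in\cM$, $x,y\in\ball_r(o)$ and $r\|y-x\|\le Cc$. By Carath\'eodory's theorem, each element of the cone is a nonnegative combination of boundedly many generators. So these cones form a definable family.

Let $\cM'$ be the set of moves $(p,x,y,\xi,c)$ such that $V_x(x,y,\xi,c)\in K(p,x,r)$ for some positive $r\ge\|y-x\|$. It is definable, and it contains the sums in question by telescoping. The triangle inequality gives $\|y-x\|^2\le r\|y-x\|\le Cc$ on $\cM'$.

Take a family of paths in $\cM'$, put $o:=x$, and choose $r$, the generators and their coefficients definably. Define the linear functional
\[
F(v_1,v_2,v_3,v_4):=\scal{\dot o}{v_1}+(\dot r/r)v_2+\scal{v_3}{\dot p}.
\]
For a move from $x'$ to $y'$ in $\ball_r(o)$, Lemma~\ref{l:BV} applied to $\frac12(x'+y')-o$ and $r$ gives
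\begin{equation}\label{e:F}
\omega(x',y')+\scal{\xi'}{\dot p}=F\big(V_o(x',y',\xi',c')\big)+\cO(r\|y'-x'\|).
\end{equation}
Thus $F=\cO(c')$ on each chosen generator. Taking their nonnegative combination yields $F(V_o(x,y,\xi,c))=\cO(c)$. Applying \eqref{e:F} to the move from $x$ to $y$ proves \eqref{e:bal}.
\end{proof}

Next we show that motion along a sheet is expensive, except near a set of smaller dimension.

\begin{lemma}\label{l:margin}
Let $\Lambda$ be an $s$-sheet. Let $\cM$ be a balanced set of moves between points $(q,z)$ and $(q+h,z')$ of $\Lambda_p\times\RR_+$, with $z+z'\lesssim\|h\|$. Then there is a definable set $Y$, with $\dim Y_p<s$ and $\fr\Lambda_p\subseteq Y_p$, such that
\begin{equation}\label{e:margin}
d_{Y_p}(q)\,\|h\|\lesssim c\quad\text{for all moves of $\cM$ with $h\ne0$.}
\end{equation}
If $s\ge1$, then $Y_p$ is nonempty whenever $\Lambda_p$ is.
\end{lemma}
\begin{proof}
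If $s=0$, then $h=0$ always, and we take $Y=\varnothing$. Let $s\ge1$. Define $r(p,t)$ as the infimum of $c/\|h\|$ over the moves with parameter $p$, $q=(t,g(p,t))$ and $h\ne0$, and as $+\infty$ if there are none. We claim that $r$ satisfies the hypothesis of Lemma~\ref{l:thin}.

If not, then for each $\ve\in(0,1]$ there are $p$ and an open ball of some radius $R$ on which $r(p,\cdot)<\ve R$. This ball lies in $G_p$. Choose these data definably in $\ve$. Over each point of the ball, choose definably a move with $c<\ve R\|h\|$. Since $\|h\|^2\lesssim c$, we have $z+z'\lesssim\|h\|\lesssim\ve R$.

Inscribe a cube in the concentric ball of radius $R/2$. Let $t$ cross the cube at constant speed along segments parallel to the axes. As $\ve$ and the segment vary, we obtain one family of paths in $\cM$, with $p$, $\ve$ and $R$ constant on each path. By Lemma~\ref{l:BV}, $\dot h$, $\dot z$ and $\dot z'$ are $\cO(\ve R)$. Relation \eqref{e:bal} reads
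\[
\scal{\dot q}{h}+\tfrac12\scal{\dot h}{h}+\tfrac12(\dot z+\dot z')(z'-z)=\cO(c),
\]
so $\scal{\dot q}{h}=\cO(\ve R\|h\|)$. By Fubini's theorem there is $M$, independent of $\ve$, such that at some point of each cube
\begin{equation}\label{e:small}
|\scal{\partial q/\partial t_i}{h}|\le M\ve\|h\|\qquad(i=1,\dots,s).
\end{equation}
Write $h=(h_1,h_2)$ with $h_1\in\RR^s$. For small $\ve$, the point $t+h_1$ lies in the ball, so $\|h_2\|\le\frac14\|h_1\|$. The inner products in \eqref{e:small} are the coordinates of $h_1+(\partial_tg)^*h_2$, whose norm is at least $\frac12\|h\|$. This contradicts \eqref{e:small} for small $\ve$ and proves the claim.

Let $Y^0$ be the set given by Lemma~\ref{l:thin}. Let $Y_p$ consist of $\fr\Lambda_p$ and the points of $\Lambda_p$ above $Y^0_p$. Applying the observation before \eqref{e:inner} to the largest open ball about $t$ in $G_p\setminus Y_p^0$, we get $d_{Y_p}(q)\le2d_{Y^0_p}(t)\lesssim r(p,t)$.
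\end{proof}

\begin{theorem}[summation]\label{t:sum}
If $\cM$ is balanced, then one balanced set contains the sums of all chains in $\cM$.
\end{theorem}
\begin{proof}
Call a definable set $Y\subseteq\Pi\times X$ \emph{admissible} if, for some $\ve>0$, one balanced set contains the sum of every chain in $\cM$ of cost at most $\ve\,d_{Y_p}(x_0)^2$. Since costs are positive, $\Pi\times X$ is admissible. We must show that $\varnothing$ is admissible. By Lemma~\ref{l:sheets}, this follows from finitely many applications of the next claim.

\medskip
\noindent\emph{Claim. If $Y=Y_0\cup\Lambda$ is admissible, where $Y_0$ is definable and $\Lambda$ is an $s$-sheet, then $Y_0\cup Y'$ is admissible for some definable $Y'$ with fibers of dimension less than $s$.}

\medskip
We omit the subscript $p$ on fibers. The set $Y'=Y_1\cup Y_2\cup Y_3$ is constructed below and contains $\fr\Lambda$. Put $d:=d_{Y_0\cup Y'}(x_0)$. We first treat the chains such that
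\begin{equation}\label{e:cheap}
\text{the cost is at most $\ve'd^2$ and all vertices lie in $\ball_{d/2}(x_0)$,}
\end{equation}
where $\ve'>0$ is small. If $d=+\infty$, this is no restriction. The sets $Y_i$, the balanced sets and the implied constants below depend neither on the chain nor on $\ve'$.

\medskip
\noindent\emph{Step 1: grouping the moves.}
Let $\ve$ be the constant for $Y$. From the first vertex $x$, take the shortest initial piece of cost greater than $\ve\,d_Y(x)^2$, and repeat from its endpoint. Each piece consists of a possibly empty chain covered by the admissibility of $Y$, followed by one move. Any final remainder is covered by the admissibility of $Y$.

By Lemma~\ref{l:ops}, we may set the remainder aside and replace the pieces by their sums. We now have a chain in a fixed balanced set whose moves satisfy $d_Y(x)^2+d_Y(y)^2\lesssim c$.

For small $\ve'$, \eqref{e:cheap} shows that each vertex $x$ is closer to $\Lambda$ than to $Y_0\cup\fr\Lambda$. So $x$ has a nearest point $q\in\Lambda$, and its \emph{height} $z:=\|x-q\|$ equals $d_Y(x)$. In particular, $z\lesssim\sqrt{\ve'}\,d$.

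\medskip
\noindent\emph{Step 2: replacing $x$ by $(q,z)$.}
Identify $X$ with $X\times\{0\}$. Since $\scal{\dot x-\dot q}{x-q}=z\dot z$, relation \eqref{e:normal} gives
\[
\omega\big((x,0),(q,z)\big)=-\scal{\dot q}{x-q}=-\scal{\beta(p,q,x-q)}{\dot p}.
\]
So the links from $(x,0)$ to $(q,z)$, with correction $\beta(p,q,x-q)$ and $z^2\lesssim c$, form a balanced set. By Remark~\ref{r:disp}, we may assume that the vertices lie in $\Lambda\times\RR_+$. Each move still satisfies $z^2\lesssim c$ at both ends.

\medskip
\noindent\emph{Step 3: grouping again.}
From a vertex $(q,z)$ with $z>0$, follow the chain until it first leaves $\ball_{z/2}(q,z)$. From a vertex with $z=0$, take one move. Repeat from the endpoint.

Moves inside that ball have length at most $z$ and cost at least a constant times $z^2$, so Lemma~\ref{l:ball} applies to them. As in Step~1, we set aside any final remainder and replace the pieces by their sums. The new moves lie in a fixed balanced set $\cM_1$ of moves from $(q,z)$ to $(q+h,z')$ of length at least $z/2$.

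With $Z:=\max\{z,z'\}$, this length is at least $Z/3$. Hence $Z^2\lesssim c$, and each move of $\cM_1$ is of one of two kinds:
\begin{equation}\label{e:kinds}
\text{(a)}\ \ \|h\|\ge Z/12;\qquad\qquad
\text{(b)}\ \ \|h\|<Z/12\ \text{ and }\ |z'-z|\ge Z/4 .
\end{equation}

\medskip
\noindent\emph{Step 4: expressing $\dot z$ through $\dot q$ and $\dot p$.}
Let $Y_1$ be given by Lemma~\ref{l:margin} for the moves of kind (a), and put $D:=d_{Y_1}(q)$. If $s=0$, let $Y_2:=\varnothing$. If $s\ge1$, regard $D$ as a function of $(p,t)\in G$; it is locally $2$-Lipschitz in $t$. Decompose $G$ into cells on which $D$ is $C^1$, and let $Y_2$ be the part of $\Lambda$ above the cells whose fibers are not open. Along paths in $\Lambda\setminus Y_2$ we then have
\begin{equation}\label{e:Ddot}
\dot D=\scal{e}{\dot q}+\scal{e'}{\dot p},\qquad\|e\|\le2,
\end{equation}
with $e$ and $e'$ definable in $(p,q)$.

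Consider the moves of $\cM_1$ with $0<5z\le d_{Y_1\cup Y_2}(q)$. For small $\ve'$, they include all moves of our chain with $z>0$. We find $b\in X$ and $\gamma\in\Pi$, depending definably on such a move, for which
\begin{equation}\label{e:ground}
\tfrac12z\dot z+\scal{\dot q}{b}+\scal{\gamma}{\dot p}=\cO(c),\qquad\|b\|\le z .
\end{equation}

For kind (a), we have $h\ne0$, hence $s\ge1$, and \eqref{e:margin} gives $zD\lesssim c$. Since $z\le D$, Lemma~\ref{l:BV} gives $z\dot z=z^2\dot D/D+\cO(zD)$. By \eqref{e:Ddot}, we can take $(b,\gamma):=-\frac{z^2}{2D}(e,e')$.

For kind (b), put $a:=\|h\|^2+z'^2-z^2$. Then $|a|\ge Z^2/5$ by \eqref{e:kinds}. Apply Lemma~\ref{l:BV} to $h$, $z$ and $z'$ with $\psi=Z$. Together with \eqref{e:bal}, it gives
\[
\scal{\dot q}{h}+\frac a2\,\frac{\dot Z}{Z}+\scal{\xi}{\dot p}=\cO(c),
\qquad z\dot z=z^2\frac{\dot Z}{Z}+\cO(c).
\]
Multiplying the first relation by the bounded factor $z^2/a$ proves \eqref{e:ground} with $(b,\gamma):=\frac{z^2}{a}(h,\xi)$.

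\medskip
\noindent\emph{Step 5: displacing the chain into $\Lambda$.}
Keep the notation of Step~4. Write $q=(t,g(t))$, $b=(b_1,b_2)$ and $H:=\partial_tg(t)$. For $\theta\in[-1,0]$, consider the equation
\[
t'-t+H^*\big(g(t')-g(t)\big)=\theta(b_1+H^*b_2),\qquad t'\in\ball_{2z}(t).
\]
This ball lies in $G_p$ by \eqref{e:inner}, and the nonlinear term is $\frac1{16}$-Lipschitz on it. By the contraction principle there is a unique solution, continuous in $\theta$. The point $q':=(t',g(t'))\in\Lambda$ satisfies
\[
q'-q=\theta b+\nu,\qquad\nu\text{ normal to $\Lambda$ at }q,\qquad\|q'-q\|\le2z .
\]
The function $\|q'-q\|^2/z^2-1-\theta$ is nonnegative at $\theta=-1$ and equals $-1$ at $\theta=0$. Choose a zero $\theta$ definably. Then Lemma~\ref{l:BV}, \eqref{e:normal} and \eqref{e:ground} give
\begin{align*}
\omega\big((q,z),(q',0)\big)
&=\scal{\dot q}{\theta b+\nu}+\Big(\frac{\|q'-q\|^2}{z^2}-1\Big)\frac{z\dot z}{2}+\cO(z^2)\\
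&=\theta\big(\scal{\dot q}{b}+\tfrac12z\dot z\big)+\scal{\dot q}{\nu}+\cO(z^2)\\
&=\scal{\beta(p,q,\nu)-\theta\gamma}{\dot p}+\cO(c).
\end{align*}
So the links from $(q,z)$ to $(q',0)$, with correction $\theta\gamma-\beta(p,q,\nu)$ and cost $c$, form a balanced set. A vertex with $z=0$ is linked to itself with correction $0$.

We have now linked the initial vertex of every move to a point of $\Lambda$. Link the final vertex of the chain to $\Lambda$ by reversing the last move and then following the link of its initial vertex. By Lemma~\ref{l:ops}, this link may be given the cost of the last move. By Remark~\ref{r:disp}, it remains to treat a chain in a fixed balanced set $\cM_2$ of moves between points of $\Lambda$.

\medskip
\noindent\emph{Step 6: summing in $\Lambda$.}
Let $Y_3$ be given by Lemma~\ref{l:margin} for $\cM_2$, with $z=z'=0$. If $s=0$, all vertices coincide, and Lemma~\ref{l:ball} applies with $r=1$.

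If $s\ge1$, then $d$ is finite. Each new vertex is within a constant times $\sqrt{\ve'}\,d$ of an original vertex. For small $\ve'$, the new vertices therefore lie in $\ball_{2d/3}(x_0)$, at distance at least $d/3$ from $Y_3$. By \eqref{e:margin}, each move satisfies $d\|h\|\lesssim c$. So Lemma~\ref{l:ball} applies with $r=2d$.

We conclude that the sums of the chains satisfying \eqref{e:cheap} lie in one balanced set. Let $C$ be such that $\|y-x\|^2\le Cc$ on this set and on $\cM$. Decrease $\ve'$ so that $C\ve'\le\frac1{16}$, and take any chain of cost at most $\ve'd^2$. If $x_0,\dots,x_n$ lie in $\ball_{d/2}(x_0)$, then $\|x_n-x_0\|\le d/4$ and $\|x_{n+1}-x_n\|\le d/4$. By induction, the chain satisfies \eqref{e:cheap}. This proves the claim.
\end{proof}

\section{Main results}\label{s:main}

We first prove two propositions about abstract iterations, and then apply them to \eqref{e:Phi} and \eqref{e:DR}.

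\subsection{Dissipative iterations}

\begin{definition}
A definable set $\cS$ of tuples $(x,y,u,E)\in X\times X\times\RR\times(0,\infty)$ is \emph{dissipative} if $\|y-x\|^2\lesssim E$ on $\cS$ and
\begin{equation}\label{e:diss}
\omega(x,y)+E\dot u=\cO(E)
\end{equation}
along every family of paths in $\cS$. Given $J\ge1$, an \emph{orbit} is a finite or infinite sequence $(x_n,x_{n+1},u_n,E_n)\in\cS$ with $u_{n+1}\le u_n+J$.
\end{definition}

We fix $\cS$ and $J$ in this subsection and call $u$ the \emph{level}. In the applications, it is the logarithm of the largest distance from $x$ to the sets.

\begin{lemma}\label{l:W}
There is a definable set $\cW$ of tuples $(v,\ell,x,y,E)$, with $\ell\ge1$ and $E>0$, that has the following properties.
\begin{enumerate}
\item If $k<l$ and an orbit has $u_n\in[v,v+\ell]$ for $k\le n<l$, where $\ell\ge1$, then $(v,\ell,x_k,x_l,\sum_{k\le n<l}E_n)\in\cW$.
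\item $\|y-x\|^2\lesssim\ell E$ on $\cW$.
\item $\omega(x,y)+E\dot v=\cO(\ell E)$ along every family of paths in $\cW$ with $\dot\ell=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $(x,y,u,E)\in\cS$ and $p=(v,\ell)$ with $\ell\ge1$ and $\sigma:=(u-v)/\ell\in[0,1]$. Form the move from $x$ to $y$ with parameter $p$, correction $(E,\sigma E)$ and cost $\ell E$. By Lemma~\ref{l:BV}, $\dot u=\dot v+\sigma\dot\ell+\cO(\ell)$. So these moves form a balanced set.

Let $\cM^*$ be the set provided by Theorem~\ref{t:sum}. Let $\cW$ consist of the tuples with $\ell\ge1$ such that $((v,\ell),x,y,(E,E'),\ell E)\in\cM^*$ for some $E'$.
\end{proof}

The next proposition is our substitute for monotonicity.

\begin{proposition}\label{p:climb}
There is $C_1\ge0$ such that $u_l\le u_k+C_1$ for every orbit and all $k\le l$.
\end{proposition}
\begin{proof}
For each $\ell\ge1$ we define a directed graph on $X\times\RR$. There is an \emph{$\ell$-edge} from $(x,u)$ to $(y,u')$ if $u'\ge u+\ell/2$ and some $(v,\ell,x,y,E)\in\cW$ has $u,u'\in[v,v+\ell]$. For an edge, put $h:=y-x$ and $\mu:=\frac12(x+y)$. Since $(u-v)/\ell$ is bounded, Lemmas~\ref{l:BV} and \ref{l:W} give
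\begin{equation}\label{e:edge}
\|h\|^2\lesssim\ell E,\qquad\scal{\dot\mu}{h}+E\dot u=\cO(\ell E)\quad\text{when }\dot\ell=0 .
\end{equation}
For a unit vector $e$ and $\eta\in(0,1]$, let $K(e,\eta)$ be the convex cone of vectors $h$ with $\|h-\scal{e}{h}e\|\le\eta\scal{e}{h}$.

\medskip
\noindent\emph{Step 1. There are $\eta$ and $N$ such that, for all $\ell$ and $e$, no walk of $N$ $\ell$-edges has all its vectors $h$ in $K(e,\eta)$ and its lengths $\|h\|$ monotone.}

Suppose that such a walk exists for some $\eta$ and $N$. Let $o\in X$ be its first point if the lengths are nondecreasing, and its last point otherwise. Put $f:=\scal{e}{\mu-o}$. Along the walk, $f$ is nondecreasing, and every edge satisfies
\begin{equation}\label{e:cone}
h\in K(e,\eta),\qquad|f|\le N\|h\|,\qquad
\mu=o+f\,(e+\eta\zeta)\ \text{ for some }\zeta\perp e,\ \|\zeta\|\le1 .
\end{equation}
Let $S\subseteq\RR^2$ be the set of pairs $(u,f)$ arising from all $\ell$-edges that satisfy \eqref{e:cone}. It depends definably on $(\ell,o,e,\eta,N)$, where $N$ is treated as a real parameter. So $S$ is a union of at most $k_0$ cells with monotone defining functions, where $k_0$ is independent of these parameters.

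Assume $N\ge2k_0$. One cell contains at least $N/k_0$ of the pairs that come from the walk. Two of them, $(u',f')$ and $(u'',f'')$, satisfy $u''-u'\ge N\ell/(4k_0)$ and $f'\le f''$.

This cell contains the graph of a nondecreasing function on $[u',u'']$. If the cell is itself a graph, this is clear. Suppose it is a band. If its lower boundary is finite and nondecreasing, add a small positive constant to that boundary. Otherwise the constant function $f'$ will do, because the upper boundary is monotone and exceeds $f'$ at both ends.

All these functions belong to one definable family. Parametrize their graphs with $u$ affine in $\tau\in(0,1)$, and lift them to edges by definable choice. We obtain a single family of paths, covering all values of $(\ell,o,e,\eta,N)$ at once, on which $\dot u\ge N\ell/(4k_0)$ and $\dot f\ge0$. By \eqref{e:cone},
\[
\scal{\dot\mu}{h}=\dot f\,\scal{e+\eta\zeta}{h}+\eta f\scal{\dot\zeta}{h}.
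\]
The first term is nonnegative, since $\scal{e+\eta\zeta}{h}\ge(1-\eta^2)\scal{e}{h}$. The second is $\cO(\eta N\|h\|^2)$ by Lemma~\ref{l:BV}. So \eqref{e:edge} gives $\dot u=\cO((1+\eta N)\ell)$. Hence there is $M\ge1$, independent of $\eta$ and $N$, with
\[
N/(4k_0)\le M(1+\eta N).
\]
This fails for $\eta=1/(8k_0M)$ and $N>8k_0M$, which proves Step~1.

\medskip
\noindent\emph{Step 2. There is a definable coloring $\chi(x,u,\ell)$, with finitely many colors, such that the two ends of an $\ell$-edge have different colors for that $\ell$.}

We combine the Erd\H os--Szekeres labeling with the usual passage from arc colorings to vertex colorings. Cover $X$ by finitely many cones $K(e,\eta)$, and assign to each edge the first cone that contains $h$. For an $\ell$-edge, consider the walks of $\ell$-edges that begin with it and whose edges are all assigned the same cone. Its \emph{label} consists of that cone, the largest number of edges in such a walk with nondecreasing lengths, and the corresponding number for nonincreasing lengths. By Step~1, the labels are definable and finite in number.

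Consecutive edges have different labels. Indeed, if they have the same cone, then one of the two numbers is larger for the first edge. Let $\chi(x,u,\ell)$ be the set of labels of the $\ell$-edges leaving $(x,u)$. The label of an edge belongs to the color of its initial vertex and not to the color of its final vertex. This proves Step~2.

\medskip
\noindent\emph{Step 3. Conclusion.}
By Fact~\ref{f:omin}(i), there is an integer $B\ge1$ such that each function $\ell\mapsto\chi(x,u,\ell)$ changes value at most $B$ times. Choose $b$ with $2^{b-1}$ larger than the number of colors. Put $D:=2Bb$ and $\ell_i:=4^{D-i}(2J+1)$ for $0\le i\le D$. We show that $C_1:=\ell_0$ works.

A \emph{run through} $[v,v+\ell]$ is an interval of indices on which all levels lie in $[v,v+\ell]$, the first being at most $v+J$ and the last at least $v+\ell-J$. Suppose that $\ell>2J$, $k<l$, $u_k\le v+J$ and $u_l\ge v+\ell-J$. Then there is such a run between $k$ and $l$. To find it, stop at the first level that is at least $v+\ell-J$, and start at the last earlier level that is at most $v+J$. Both lie in $[v,v+\ell]$, because $u_{n+1}\le u_n+J$.

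Consequently, if $\ell>8J$, a run through $[v,v+\ell]$ contains a run through the lowest quarter of this interval, followed later by a run through its highest quarter. There is an $\ell$-edge from every point $(x_n,u_n)$ of the first to every point of the second.

Suppose now that the level rises by $\ell_0$ or more along an orbit. Repeated splitting yields a binary tree of runs of depth $D$. Choose a point $(x_n,u_n)$ in each of its $2^D$ leaves. Two of these points are joined by an $\ell_i$-edge if their last common ancestor has depth $i$.

Divide the depths $0,\dots,D-1$ into $2B$ groups of $b$ consecutive depths. Call a leaf \emph{steady} on a group if its color is the same at all $\ell_i$ of that group. Each leaf is steady on at least half of the groups. So for some group, and some node at the first depth of that group, at least half of the leaves below the node are steady.

This node has $2^b$ descendants $b$ generations down, and at least $2^{b-1}$ of them contain a steady leaf. Choose one steady leaf in each. Any two chosen leaves are joined by an $\ell_i$-edge with $i$ in the group, so their colors differ. This contradicts the choice of $b$.
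\end{proof}

The final estimate uses a curve of worst cases, as in Kurdyka's proof of the gradient inequality \cite{Kur}.

\begin{proposition}\label{p:diam}
Suppose that the points $x,y$ occurring in $\cS$ lie in a fixed ball. Then there are $u^*\in\RR$ and a function $\Psi:(-\infty,u^*]\to\RR_+$, with $\Psi(u)\to0$ as $u\to-\infty$, such that every orbit with $u_0\le u^*$ satisfies
\begin{equation}\label{e:diam}
\sup_n\|x_n-x_0\|\le\Psi(u_0)\quad\text{and}\quad\sum_nE_n\le\Psi(u_0).
\end{equation}
\end{proposition}
\begin{proof}
Fix $\ell:=C_1+1$. Let $\delta(v)$ be the supremum of $\min\{\sqrt E,1\}$ over the tuples $(v,\ell,x,y,E)\in\cW$ with $x,y$ in the ball, or $0$ if there are none. This function is definable. We claim that it is integrable near $-\infty$.

We may assume that $\delta>0$ on some interval $(-\infty,v_0]$, since otherwise it vanishes near $-\infty$. For $v\le v_0$, choose definably such a tuple with $\sqrt{E(v)}\ge\delta(v)/2$, and let $\mu(v):=\frac12(x(v)+y(v))$. Apply Lemma~\ref{l:W}(iii) to the family of paths $v=v_1+N\tau$, indexed by all $N>0$ and $v_1\le v_0-N$. It gives $M>0$ such that every interval $[v_1,v_1+N]$ of this kind contains a point at which
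\[
N\,\big|\scal{\mu'(v)}{y-x}+E\big|\le M\ell E .
\]
Take $N=2M\ell$. At these points $E/2\le\|\mu'(v)\|\,\|y-x\|\lesssim\|\mu'(v)\|\sqrt E$.

Thus $\delta(v)\le C\|\mu'(v)\|$ for a constant $C$ and for arbitrarily negative $v$. By o-minimality, this holds for all sufficiently negative $v$. The coordinates of $\mu$ are bounded and eventually monotone, so $\|\mu'\|$ is integrable near $-\infty$. This proves the claim. Since $\delta$ is eventually monotone, there is $u^*$ such that $\delta$ is nondecreasing, integrable and less than $1$ on $(-\infty,u^*]$.

Given an orbit, let $n_i$ be the first index with $u_{n_i}\le u_0-i$, or $+\infty$ if there is none. By Proposition~\ref{p:climb}, the levels with $n_i\le n<n_{i+1}$ lie in $[v,v+\ell]$, where $v=u_0-i-1$. By Lemma~\ref{l:W}, every finite initial part of this block has $\sum E_n\le\delta(v)^2\le\delta(v)$, and its displacement is at most a constant times $\delta(v)$. Finally,
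\[
\sum_{i\ge0}\delta(u_0-i-1)\le\int_{-\infty}^{u_0}\delta(v)\,dv .
\]
So a constant multiple of this integral serves as $\Psi(u_0)$.
\end{proof}

\subsection{Relaxed projection methods}

We say that a set is \emph{definable near $w$} if its intersection with some ball about $w$ is definable.

\begin{theorem}[main result 1]\label{t:main}
Let $A_1,\dots,A_m$ be closed sets that are definable near a common point $w$, and put $\rho(x):=\max_id_{A_i}(x)$. Let $\Phi$ be the operator \eqref{e:Phi}, with $\alpha\in(0,1]$ and $\lambda_i\in(0,2]$, and let $I:=\{i\mid\lambda_i=2\}$. Assume that either
\begin{enumerate}
\item $I=\varnothing$; or
\item $\alpha<1$ and $\{A_i\}_{i\in I}$ is strongly regular at $w$, which is automatic if $I$ has one element.
\end{enumerate}
Then there is $C>0$ with the following property. For every $\ve>0$, every sequence $x_{n+1}\in\Phi x_n$ with $x_0$ sufficiently close to $w$ stays in $\ball_\ve(w)$ and converges to a point of $\bigcap_iA_i$. Moreover,
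\begin{equation}\label{e:rates}
\rho(x_l)\le C\rho(x_n)\quad(l\ge n),\qquad\sum_n\rho(x_n)^2<\infty,\qquad\rho(x_n)=o(n^{-1/2}).
\end{equation}
\end{theorem}
\begin{proof}
Intersecting the sets with a ball about $w$ does not change $\Phi$ near $w$. So we may assume that they are definable.

A step from $x$ to $y\in\Phi x$ has the form
\[
x^0=x,\qquad a_i\in P_{A_i}x^{i-1},\qquad r_i=x^{i-1}-a_i,\qquad x^i=x^{i-1}-\lambda_ir_i,\qquad y=x-\alpha r,
\]
where $r:=\sum_i\lambda_ir_i$. Since distance functions are $1$-Lipschitz,
\begin{equation}\label{e:comp}
\rho(x)\lesssim\sum_i\|r_i\|\lesssim\rho(x),\qquad\rho(y)\lesssim\rho(x).
\end{equation}
Let $\mu:=\frac12(x+y)$. Then $\mu-a_i=r_i+\sum_{j<i}\lambda_jr_j-\frac\alpha2r$. Expanding $\|r\|^2$ gives
\begin{equation}\label{e:E}
E:=\alpha\sum_i\lambda_i\scal{\mu-a_i}{r_i}
=\frac\alpha2\Big((1-\alpha)\|r\|^2+\sum_i\lambda_i(2-\lambda_i)\|r_i\|^2\Big).
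\end{equation}
Hence $\|r_i\|^2\lesssim E$ for $i\notin I$. In case (ii) we also have $\|r\|^2\lesssim E$, so $\|\sum_{i\in I}r_i\|^2\lesssim E$. By \eqref{e:sr} and \eqref{e:comp}, in both cases there is $\ve_0>0$ such that
\begin{equation}\label{e:coer}
\|y-x\|^2\lesssim\rho(x)^2\lesssim E\qquad\text{for }x\in\ball_{\ve_0}(w).
\end{equation}

Let $\cS$ be the definable set of tuples $(x,y,u,E)$ that arise from steps with $x\in\ball_{\ve_0}(w)$ and $\rho(x)>0$, where $u:=\log\rho(x)$. We check that it is dissipative.

Along a path, the function $\tau'\mapsto\|x^{i-1}(\tau)-a_i(\tau')\|^2$ has a minimum at $\tau'=\tau$. Therefore $\scal{\dot a_i}{r_i}=0$. Since $\|\mu-a_i\|\lesssim\rho(x)$, Lemma~\ref{l:BV} gives $\dot\mu-\dot a_i=\dot u\,(\mu-a_i)+\cO(\rho(x))$. It follows that
\[
\omega(x,y)=-\alpha\sum_i\lambda_i\scal{\dot\mu-\dot a_i}{r_i}=-E\dot u+\cO(\rho(x)^2).
\]
By \eqref{e:coer}, this is \eqref{e:diss}.

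By \eqref{e:comp}, there is $J\ge1$ such that a sequence generated by $\Phi$ is an orbit of $\cS$ as long as it stays in $\ball_{\ve_0}(w)$ and $\rho(x_n)>0$. Once $\rho(x_n)=0$, the sequence is constant and lies in $\bigcap_iA_i$.

Let $\ve\le\ve_0$ and $\rho(x_0)>0$. Since $\rho(x_0)\le\|x_0-w\|$, we have $u_0\le u^*$ and $\|x_0-w\|+\Psi(u_0)\le\ve$ for $x_0$ close to $w$. By Proposition~\ref{p:diam} and induction on $n$, the sequence never leaves $\ball_\ve(w)$.

The first statement in \eqref{e:rates} is Proposition~\ref{p:climb}. The second follows from \eqref{e:diam} and \eqref{e:coer}. The third follows from these two, because
\[
\tfrac n2\,\rho(x_n)^2\le C^2\sum_{n/2\le k\le n}\rho(x_k)^2\to0 .
\]
Finally, if $\rho(x_n)$ never vanishes, then $u_n\to-\infty$. Applying \eqref{e:diam} to the tails of the orbit gives $\sup_{l\ge n}\|x_l-x_n\|\le\Psi(u_n)\to0$. So the sequence converges, and $\rho$ vanishes at its limit.
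\end{proof}

\subsection{DR under strong and affine-hull regularity}

We need Phan's affine reduction, which holds for arbitrary closed sets.

\begin{fact}[{\cite[Theorem~3.3]{Phan}}]\label{f:red}
Let $(x_n)$ be a DR sequence for closed sets $A$ and $B$, and let $L:=\aff(A\cup B)$. Then $(P_Lx_n)$ is a DR sequence, and $x_n-P_Lx_n$ is constant. If $P_Lx_n\to\overline y\in A\cap B$, then the limit $\ox$ of $(x_n)$ satisfies $P_A\ox=P_B\ox=\{\overline y\}$.
\end{fact}

\begin{theorem}[main result 2]\label{t:DR}
Let $A$ and $B$ be closed sets that are definable near $w\in A\cap B$. Let $L:=\aff(A\cup B)$, and let $(x_n)$ be a DR sequence.
\begin{enumerate}
\item If $\{A,B\}$ is strongly regular at $w$ and $x_0$ is sufficiently close to $w$, then $(x_n)$ converges to a point of $A\cap B$, and $\max\{d_A(x_n),d_B(x_n)\}=o(n^{-1/2})$.
\item If $\{A,B\}$ is affine-hull regular at $w$ and $P_Lx_0$ is sufficiently close to $w$, then $(x_n)$ converges to a fixed point $\ox$ of $T$, and
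\[
P_A\ox=P_B\ox=\{\ox-(x_0-P_Lx_0)\}\subseteq A\cap B .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Apply Theorem~\ref{t:main} with $m=2$, $\lambda_1=\lambda_2=2$ and $\alpha=\frac12$.

(ii): The normal cones of $A$ and $B$ at $w$, computed within $L$, are contained in $N_A(w)\cap(L-w)$ and $N_B(w)\cap(L-w)$. So the pair is strongly regular in $L$, and (i) shows that $P_Lx_n$ converges to some $\overline y\in A\cap B$. Fact~\ref{f:red} gives the convergence of $(x_n)$ and the formula. Since $\ox-\overline y$ is orthogonal to $L-L$, we also have $P_B(2\overline y-\ox)=\{\overline y\}$. Hence $T\ox=\{\ox\}$.
\end{proof}

\section{Remarks and examples}\label{s:rem}

Without superregularity, the linear rate of \cite{Phan} is lost, and no power of $1/n$ can take its place.

\begin{example}[slow convergence under strong regularity]\label{ex:slow}
Let $\phi(t):=e^{-1/t}$ for $t>0$ and $\phi(t):=0$ for $t\le0$. In $\RR\times\RR^2$, consider
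\[
A:=\{(t,\zeta)\mid\zeta_2=0\},\qquad B:=\{(t,\zeta)\mid|\zeta_1-\zeta_2|=\phi(t)\}.
\]
Both sets are definable in the real exponential field. They are strongly regular at $0$, because $N_A(0)=\RR(0,0,1)$ and $N_B(0)\subseteq\RR(0,1,-1)$.

In the plane, the DR operator for $\{\zeta_2=0\}$ and $B_0:=\{|\zeta_1-\zeta_2|=1\}$ is
\[
T_0\zeta=\tfrac12(\zeta_1-\zeta_2+\sigma,\ \zeta_1+\zeta_2-\sigma),\qquad\sigma:=\operatorname{sign}(\zeta_1+\zeta_2)\ne0 .
\]
It exchanges the points $\pm(-\frac15,\frac25)$. On the closed discs of radius $\frac1{10}$ about them, it contracts distances by the factor $1/\sqrt2$. So $T_0$ maps the union $U$ of these discs into its interior.

Dilate $B$ about $(t,0)$ by the factor $1/\phi(t)$. Since $\phi'$ is continuous and $\phi'(0)=0$, the dilated sets converge locally to $\RR\times B_0$ as $t\downarrow0$. Hence, uniformly for $\zeta\in U$, every point of $T(t,\phi(t)\zeta)$ has the form $(t',\phi(t')\zeta')$ with $t'=t+o(\phi(t))$ and $\zeta'=T_0\zeta+o(1)$.

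Start with $\zeta\in U$ and small $t_0>0$. By Theorem~\ref{t:main}, the sequence stays near $0$. So it keeps this form, with $\zeta\in U$ and $t_{n+1}\ge t_n-\phi(t_n)>0$. It converges to a point of $A$, and $|\zeta_2|\ge\frac3{10}$ on $U$. Thus $t_n\to0$, and the limit is $0$. For small $t_n$, the quantity $e^{1/(2t_n)}$ increases by at most $1$ in each step. Therefore
\[
\|x_n\|\ge t_n\ge\frac1{2\log\big(n+e^{1/(2t_0)}\big)}.
\]
\end{example}

\begin{remark}[switching]
A finite union of dissipative sets is dissipative. So Theorem~\ref{t:main} remains true if each step uses any one of finitely many operators \eqref{e:Phi} for the same sets, provided each satisfies (i) or (ii). For example, the order of the sets may change from one sweep to the next.
\end{remark}

\begin{remark}[on the hypotheses]
Definability cannot be dropped from \ref{R3}. In \cite[Section~6]{DIL} there are closed planar sets on which alternating projections stall at infeasible points arbitrarily close to a common point.

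For DR itself, \eqref{e:E} reduces to $E=\frac12\|r_1+r_2\|^2$, and strong regularity is used only to obtain \eqref{e:coer}. Without a condition of this kind, the conclusions of Theorem~\ref{t:DR} can fail even for convex semialgebraic sets; see \cite[Example~5.3]{Phan}. We make no claim about the convergence of DR at such intersections.
\end{remark}

\end{document}
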